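# ON THE EXACT CONVERGENCE ORDER FOR EACH TYPE OF OPTIMAL PARTITION IN SECOND ORDER CONE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Terlaky and Wang bounded the blocks in the set $\mathcal T$ of the optimal partition of second order cone optimization (SOCO) by an unspecified power $\mu^\gamma$ of the barrier parameter, and asked for an exact estimate of $\gamma$. For primal and dual strictly feasible problems, we determine which sizes of the parts of the partition can occur, and we find the exact worst case of $\gamma$ for each choice with $\mathcal T\ne\emptyset$. Over all such problems with $k\ge2$ cones the worst case is $1/(2^k-1)$. Then we consider the neighborhood of the central path introduced by Terlaky and Wang. If $\mathcal T\neq\emptyset$ and $\mu$ is small, the distance from a point of this neighborhood to the optimal set equals its largest vanishing eigenvalue, up to factors that depend on the problem and the neighborhood. This can fail in the usual wide neighborhoods.

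**Key words:** Second Order Cone Optimization; Optimal Partition; Convergence Order; Error Bounds

**MSC:** 90C25, 90C51

## 1. Introduction

The optimal partition $\mathcal B,\mathcal N,\mathcal R,\mathcal T$ of a SOCO problem was defined in [6], and Terlaky and Wang [19] showed how to identify it near the central path. Their bounds for $\mathcal B$, $\mathcal N$ and $\mathcal R$ are explicit. The set $\mathcal T$, where strict complementarity fails, splits into three cases $\mathcal T_1,\mathcal T_2,\mathcal T_3$. The bounds for these cases contain an exponent $\gamma\in(0,\frac12]$, whose exact estimation is left open in [19, Section 5]. The identified partition is used in [13] to obtain quadratic convergence under nondegeneracy conditions.

For sufficient linear complementarity problems, the analogous variables are of order $\sqrt\mu$ [8]. For semidefinite optimization (SDO), the central path converges with order one under strict complementarity [11], and a class with order $\frac12$ is studied in [7]. General bounds for SDO are given in [3, 14], and analytic reparametrizations of weighted paths in [12]. For SOCO, the best exponent known to us is $2^{-d}$, where $d$ counts facial reduction steps [10, 18]. With $k$ cones one can take $d\le k$ [9]. Chains of squarings, as in [18], show that exponential dependence on $k$ is unavoidable. These results give neither the exact worst case nor its dependence on the partition.

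We determine both. Put $t_j=|\mathcal T_j|$ and $\rho=\min\{|\mathcal R|,1\}$. Under primal and dual strict feasibility, a partition with $\mathcal T\ne\emptyset$ occurs if and only if $\mathcal R\cup\mathcal T_2$ and $\mathcal R\cup\mathcal T_3$ are both nonempty. Among all problems with such a partition, with cones of any dimensions, the smallest convergence order is

$$
\gamma^*=\begin{cases}2^{-|\mathcal T|}, & \text{if } \mathcal T=\mathcal T_2 \text{ or } \mathcal T=\mathcal T_3,\\[4pt] \dfrac{1}{2^{t_1+1}\left(2^{\max\{t_2,t_3\}}-1\right)+1+\rho}, & \text{otherwise.}\end{cases}\tag{1.1}
$$

Thus the three cases play different roles. If $\mathcal T=\mathcal T_1$, the order is $\frac12$ however large $\mathcal T$ is. A single additional block in $\mathcal T_2$ can lower it to $1/(2^{t_1+1}+2)$.

The proof rests on a midpoint condition for the orders of the blocks. This condition is a blockwise form of Reznick's mediated sets [15]. Our examples use the known representation of rational powers by three-dimensional cones [5, 21]. We also use the standard comparison of a central point with a level set; see, e.g., [2, 19].

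Our second result concerns the distance to the optimal set. Vanishing eigenvalues bound this distance from below, a fact exploited for SDO in [16]. We prove a matching upper bound in the neighborhood of [19], so (1.1) is also the exact worst-case order of the distance there.

Section 2 collects the tools. In Section 3 we characterize the possible orders of the blocks and prove (1.1). In Section 4 we estimate the distance to the optimal set. Section 5 contains concluding remarks.

**Notation:** The norm $\|\cdot\|$ is Euclidean, and ";" stacks vectors in a column. A block is written as $v=(v_1;\bar v)$. We write $f\asymp g$ if $f/g$ lies between two positive constants for all sufficiently small $\mu>0$. These constants, those in $O(\cdot)$, and those denoted by $C$ may depend on the problem and on the parameters of the neighborhood.

## 2. Preliminaries

Let $\mathcal K=\mathcal K^1\times\cdots\times\mathcal K^k\subset R^n$, where $\mathcal K^i=\{v\in R^{n_i}\mid v_1\ge\|\bar v\|\}$. We write $u\preceq v$ if $v-u\in\mathcal K$. Consider the pair

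$$
(P)\ \ \min\{c^Tx\mid Ax=b,\ x\succeq0\},\qquad (D)\ \ \max\{b^Ty\mid A^Ty+s=c,\ s\succeq0\}.
$$

Every problem in this paper satisfies the two assumptions of [19].

**Assumption 1.** The rows of $A$ are linearly independent.

**Assumption 2.** The set $\mathcal F^0$ of feasible points $z=(x,y,s)$ with $x,s\in\operatorname{int}\mathcal K$ is nonempty.

Then both problems have the same optimal value $f^*$, and the set $\mathcal F^*$ of optimal triples is nonempty and compact. We denote the sets of optimal $x$ and optimal $s$ by $\mathcal P^*$ and $\mathcal D^*$. Written in terms of $s$, problem $(D)$ has the form $(P)$, so every primal statement has a dual counterpart.

For a single block define

$$
u\circ v=(u^Tv;\ u_1\bar v+v_1\bar u),\qquad \lambda_\pm(v)=v_1\pm\|\bar v\|,\qquad v^{-1}=\frac{Jv}{\lambda_+(v)\lambda_-(v)},
$$

where $Jv=(v_1;-\bar v)$, and let $e=(1;0)$. Products, inverses and $e$ extend blockwise to $R^n$. The eigenvalues $\lambda_\pm$ are monotone with respect to $\preceq$, and inversion reverses $\preceq$ on $\operatorname{int}\mathcal K$. See [1] for this algebra.

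For $\mu>0$ there is a unique $z(\mu)\in\mathcal F^0$ with $x(\mu)\circ s(\mu)=\mu e$, that is, with $s(\mu)=\mu x(\mu)^{-1}$. As $\mu\to0$, this central path converges to a point $(x^*,y^*,s^*)\in\mathcal F^*$ [19, Theorem 2.2]. The path is semialgebraic. We use two standard facts [4]: a bounded semialgebraic function of $\mu$ has a limit at $0$, and a positive semialgebraic function is $\asymp\mu^w$ for some rational $w$.

An index $i$ is in $\mathcal B$ if some optimal $x^i$ is interior, and in $\mathcal N$ if some optimal $s^i$ is interior. It is in $\mathcal R$ if $x^i\neq0$ and $s^i\ne0$ for some optimal solution. The remaining indices form $\mathcal T$. The three cases of [19, Theorem 3.8] are

$$
\begin{aligned}
\mathcal T_1&=\{i\in\mathcal T\mid x^i=s^i=0\text{ for all optimal solutions}\},\\
\mathcal T_2&=\{i\in\mathcal T\mid x^i\ne0\text{ for some }x\in\mathcal P^*\},\\
\mathcal T_3&=\{i\in\mathcal T\mid s^i\ne0\text{ for some }s\in\mathcal D^*\}.
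\end{aligned}
$$

The *type* of a problem is $(|\mathcal B|,|\mathcal N|,|\mathcal R|,t_1,t_2,t_3)$.

For $z\in\mathcal F^0$ let $\mu=\mu(z)=x^Ts/k$. The centrality measures of [19] are

$$
\delta_c(z)=\frac{\max_i (x^i)^Ts^i}{\min_i (x^i)^Ts^i},\qquad \eta_c(z)=\max_i\frac{\|x_1^i\bar s^i+s_1^i\bar x^i\|}{(x^i)^Ts^i}.
$$

For $\tau>1$, $0<\theta<1$ and $0<\omega\le1$ put

$$
\begin{aligned}
\mathcal V(\tau,\theta)&=\{z\in\mathcal F^0\mid \delta_c(z)\le\tau,\ \eta_c(z)\le\theta\},\\
\mathcal W(\omega)&=\{z\in\mathcal F^0\mid s\succeq\omega\mu x^{-1}\}=\{z\in\mathcal F^0\mid x\succeq\omega\mu s^{-1}\}.
\end{aligned}
$$

The first set is the neighborhood of [19], and the second is the usual wide neighborhood. Both contain the central path.

**LEMMA 2.1.**

1. *$\mathcal V(\tau,\theta)\subset\mathcal W(\omega)$ for $\omega=(1-\theta)/\tau$.*
2. *Let $z\in\mathcal W(\omega)$ and $t\ge0$. If $\hat x$ is primal feasible and $c^T\hat x-f^*\le t\mu(z)$, then $\hat x\preceq\frac{2(k+t)}{\omega}x$. The dual statement also holds.*

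*Proof.* 1. We have $(x^i)^Ts^i\ge\mu/\tau$, so $(x^i)^Ts^i-\omega\mu\ge\theta(x^i)^Ts^i$. Hence $v=s^i-\omega\mu(x^i)^{-1}$ satisfies $x^i\circ v=x^i\circ s^i-\omega\mu e\in\mathcal K^i$. Let $g=(1;-\bar v/\|\bar v\|)$, or $g=e$ if $\bar v=0$. Then $g\circ v=\lambda_-(v)g$, and

$$0\le g^T(x^i\circ v)=(x^i)^T(g\circ v)=\lambda_-(v)\,g^Tx^i.$$

Since $g^Tx^i>0$, we get $v\in\mathcal K^i$.

2. Let $v\in\mathcal K^i$ and $v'=2\big(v^T(x^i)^{-1}\big)x^i-v$. Direct calculation gives $v'^TJv'=v^TJv\ge0$ and $v'^TJx^i=v^TJx^i\ge0$. Hence $v'\in\mathcal K^i$. Applying this to every block of $\hat x$ gives $\hat x\preceq2(\hat x^Tx^{-1})x$. Finally,

$$\omega\mu\,\hat x^Tx^{-1}\le\hat x^Ts=(c^T\hat x-f^*)+(f^*-b^Ty)\le(t+k)\mu.\qquad\square$$

In particular, every $z\in\mathcal W(\omega)$ with $\mu(z)=\mu$ satisfies

$$
\frac{\omega}{4k}x(\mu)\preceq x\preceq4k\,x(\mu),\qquad \frac{\omega}{4k}s(\mu)\preceq s\preceq4k\,s(\mu).\tag{2.1}
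$$

In Section 4 we need the following result, which goes back to Dikin; see [17, 20].

**THEOREM 2.2.** *For every subspace $M\subset R^l$ there is a constant $\chi$ with the following property. For every positive definite diagonal matrix $D$ and every $f\in R^l$, the unique $f'\in M$ with $D(f-f')\perp M$ satisfies $\|f'\|\le\chi\|f\|$.*

## 3. The convergence orders of the blocks

There are rational numbers $\alpha_i\le\beta_i$ such that, along the central path,

$$
\lambda_+(x^i)\asymp\mu^{\alpha_i},\quad \lambda_-(x^i)\asymp\mu^{\beta_i},\quad \lambda_+(s^i)\asymp\mu^{1-\beta_i},\quad \lambda_-(s^i)\asymp\mu^{1-\alpha_i}.\tag{3.1}
$$

The last two relations follow from $s=\mu x^{-1}$. Since the path converges, $0\le\alpha_i\le\beta_i\le1$. By (2.1), the relations (3.1) hold uniformly on $\mathcal W(\omega)$, and hence on $\mathcal V(\tau,\theta)$.

We call the list of pairs $(\alpha_i,\beta_i)$ the *profile* of the problem, and the numbers $\alpha_i,\beta_i$ its *endpoints*. A pair is *proper* if $\alpha_i<\beta_i$. The *midpoints* of the profile are the numbers $m_i=(\alpha_i+\beta_i)/2$ of the proper pairs only.

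**LEMMA 3.1.** *The profile determines the optimal partition as in Table 3.1.*

TABLE 3.1. *The partition in terms of the profile.*

| $\mathcal B$ | $\mathcal N$ | $\mathcal R$ | $\mathcal T_1$ | $\mathcal T_2$ | $\mathcal T_3$ |
|---|---|---|---|---|---|
| $\alpha_i=\beta_i=0$ | $\alpha_i=\beta_i=1$ | $\alpha_i=0,\ \beta_i=1$ | $0<\alpha_i\le\beta_i<1$ | $0=\alpha_i<\beta_i<1$ | $0<\alpha_i<\beta_i=1$ |

*Proof.* Apply Lemma 2.1 with $z=z(\mu)$ and $t=0$, and let $\mu\to0$. This gives

$$x\preceq2k\,x^*\quad\text{for }x\in\mathcal P^*,\qquad s\preceq2k\,s^*\quad\text{for }s\in\mathcal D^*.\tag{3.2}$$

So the partition can be read off from $(x^*,s^*)$. An eigenvalue in (3.1) has a positive limit exactly when its exponent is zero. $\square$

Thus $\mathcal T\ne\emptyset$ exactly when some endpoint lies in $(0,1)$. In that case let $\gamma_P$ be the smallest such endpoint, let $1-\gamma_D$ be the largest, and define the *convergence order*

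$$\gamma=\min\{\gamma_P,\gamma_D\}.$$

By (3.1), $\gamma$ is the largest exponent for which the bounds on the blocks of $\mathcal T$ in [19, Theorems 3.8 and 4.1] hold.

The next lemma replaces the moving eigenvectors by fixed coordinates. Given a unit vector $h$, write $v_\pm=v_1\pm h^T\bar v$ and $v_\perp=\bar v-(h^T\bar v)h$. Then

$$u^Tv=\tfrac12u_+v_++\tfrac12u_-v_-+u_\perp^Tv_\perp,$$

and $v$ lies in the cone if and only if $v_\pm\ge0$ and $\|v_\perp\|^2\le v_+v_-$.

**LEMMA 3.2.** *For every proper pair there is a unit vector $h=h_i$ such that, uniformly on $\mathcal W(\omega)$,*

$$x^i_+\asymp\mu^{\alpha_i},\qquad x^i_-\asymp\mu^{\beta_i},\qquad s^i_+\asymp\mu^{1-\alpha_i},\qquad s^i_-\asymp\mu^{1-\beta_i}.$$

*Consequently $\|x^i_\perp\|=O(\mu^{m_i})$ and $\|s^i_\perp\|=O(\mu^{1-m_i})$.*

*Proof.* By (2.1) it suffices to consider the central path. We drop the index $i$. Since $\alpha<\beta$, we have $\|\bar x(\mu)\|\asymp\mu^\alpha$. So $h(\mu)=\bar x(\mu)/\|\bar x(\mu)\|$ is defined for small $\mu$ and has a limit $h$.

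Lemma 2.1 gives $x(\mu/2)\preceq4k\,x(\mu)$. Taking inner products with $(1;-h(\mu))$, we obtain

$$\tfrac12\|\bar x(\mu/2)\|\,\|h(\mu)-h(\mu/2)\|^2\le x_1(\mu/2)-h(\mu)^T\bar x(\mu/2)\le4k\,\lambda_-(x(\mu)).$$

Hence $\|h(\mu)-h(\mu/2)\|=O(\mu^{(\beta-\alpha)/2})$. Summing over $\mu,\mu/2,\mu/4,\dots$ gives the same bound for $\|h(\mu)-h\|$. Therefore

$$x_-=\lambda_-(x)+\tfrac12\|\bar x\|\,\|h(\mu)-h\|^2\asymp\mu^\beta,\qquad x_+=2x_1-x_-\asymp\mu^\alpha.$$

The claims for $s$ follow from $s_\pm=\mu x_\mp/(\lambda_+(x)\lambda_-(x))$. $\square$

We now assign weights to subspaces. If $\alpha_i=\beta_i$, the whole block $R^{n_i}$ gets weight $\alpha_i$. For a proper pair, the line through $(1;h_i)$ gets weight $\alpha_i$, the line through $(1;-h_i)$ gets weight $\beta_i$, and their orthogonal complement in $R^{n_i}$ gets weight $m_i$.

Let $V_w$ be the sum of the subspaces of weight $w$, and let $\Pi_w$ be the orthogonal projection onto it. Then $R^n$ is the orthogonal sum of the $V_w$, and on $\mathcal W(\omega)$

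$$\|\Pi_wx\|=O(\mu^w),\qquad\|\Pi_ws\|=O(\mu^{1-w}).\tag{3.3}$$

In particular $x^*\in V_0$ and $s^*\in V_1$.

**THEOREM 3.3.** *A list of $k$ pairs with $0\le\alpha_i\le\beta_i\le1$ is the profile of a SOCO problem if and only if*

$$\text{every endpoint in }(0,1)\text{ is a midpoint.}\tag{M}$$

*In that case all cones can be chosen three-dimensional.*

*Proof.* *Necessity.* By (3.3), the limits

$$u_w=\lim_{\mu\to0}\mu^{-w}\Pi_wx(\mu),\qquad v_w=\lim_{\mu\to0}\mu^{w-1}\Pi_ws(\mu)$$

exist. For $t>0$ we have $x(t\mu)-x^*\in\ker A$ and $s(\mu)-s^*\perp\ker A$. Since $(x^*)^Ts^*=0$, it follows that

$$x(t\mu)^Ts(\mu)=x(t\mu)^Ts^*+(x^*)^Ts(\mu).$$

Divide by $\mu$ and let $\mu\to0$. As $x^*\in V_0$ and $s^*\in V_1$, we get

$$\sum_w t^w\,u_w^Tv_w=t\,u_1^Ts^*+(x^*)^Tv_0\qquad\text{for all }t>0.$$

Distinct powers of $t$ are linearly independent, so $u_w^Tv_w=0$ for $0<w<1$.

Suppose that an endpoint $w\in(0,1)$ is not a midpoint. Then $(\Pi_wx(\mu))^T\Pi_ws(\mu)$ is a nonempty sum of terms of the forms $\frac12x^i_+s^i_+$, $\frac12x^i_-s^i_-$ and $(x^i)^Ts^i$. Each term is $\asymp\mu$. Hence $u_w^Tv_w>0$, a contradiction.

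*Sufficiency.* If all pairs are $(0,0)$, take $A=I$, $b=e$ and $c=0$. Otherwise the largest endpoint is positive. It cannot be a midpoint, so it equals $1$ by (M).

Introduce a variable $p_w$ for every positive number $w$ that is an endpoint or a midpoint, and put $p_0=1$. Consider

$$
\min\ p_1\quad\text{s.t. }x\succeq0,\qquad x^i=\begin{cases}(p_{\alpha_i}+p_{\beta_i};\ p_{\alpha_i}-p_{\beta_i};\ 2p_{m_i}),&\alpha_i<\beta_i,\\ (2p_{\alpha_i};\ 0;\ 0),&\alpha_i=\beta_i.\end{cases}\tag{3.4}
$$

The affine map $p\mapsto x$ is injective, so (3.4) can be written in the form $(P)$ with Assumption 1. Its constraints say that $p_w\ge0$ for all endpoints $w$, and that $p_{m_i}^2\le p_{\alpha_i}p_{\beta_i}$ for all proper pairs.

We claim that, for feasible $p$ and $t>0$,

$$p_1\le t\quad\Longrightarrow\quad|p_w|\le t^w\ \text{ for all }w.\tag{3.5}$$

Suppose that $H=\max_w|p_w|t^{-w}>1$, and take the largest $w$ attaining the maximum. Then $0<w<1$, so $w=m_j$ for some proper pair by (M). Since $\beta_j>w$,

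$$H^2\le(p_{\alpha_j}t^{-\alpha_j})(p_{\beta_j}t^{-\beta_j})<H^2,$$

which is impossible. This proves (3.5).

Next let $\hat p_w=2^{w(w-1)}\mu^w$. For a proper pair we have $\hat p_{m_i}^2=2^{-(\beta_i-\alpha_i)^2/2}\hat p_{\alpha_i}\hat p_{\beta_i}$. Hence the corresponding point $\hat x$ is strictly feasible, has objective value $\mu$, and satisfies

$$\lambda_+(\hat x^i)\asymp\mu^{\alpha_i},\qquad\lambda_-(\hat x^i)\asymp\mu^{\beta_i}.$$

Thus $f^*=0$, and by (3.5) the unique optimal solution has $p_w=0$ for all $w>0$. A nonempty bounded primal optimal set implies dual strict feasibility, so Assumption 2 holds.

On the central path $p_1\le k\mu$. Therefore (3.5) gives

$$\lambda_+(x^i(\mu))\le2(p_{\alpha_i}+p_{\beta_i})=O(\mu^{\alpha_i}),\qquad\lambda_-(x^i(\mu))\le2p_{\beta_i}=O(\mu^{\beta_i}).$$

The matching lower bounds follow from $\hat x\preceq2(k+1)x(\mu)$, which holds by Lemma 2.1. $\square$

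We can now give the exact extremes of all exponents in (3.1) for a given type. Define

$$q(u,v)=2^{u+1}(2^v-1)+1+\rho,\qquad\rho=\min\{|\mathcal R|,1\}.$$

**THEOREM 3.4.** *Fix a type with $t_1+t_2+t_3\ge1$.*

1. *A problem of this type exists if and only if $\rho+t_2\ge1$ and $\rho+t_3\ge1$.*
2. *Every problem of this type satisfies the bounds of Table 3.2. Moreover, every midpoint and every positive endpoint is at least $1/q(t_1,t_2)$.*
3. *If the type occurs, then each bound of Table 3.2 that concerns a nonempty set $\mathcal T_j$ is attained by a problem of this type with three-dimensional cones.*

TABLE 3.2. *Sharp bounds for the exponents in (3.1).*

| | $\alpha_i$ | $\beta_i$ |
|---|---|---|
| $i\in\mathcal T_1$ | $\dfrac1{q(t_1,t_2)}\le\alpha_i\le1-\dfrac1{q(t_1-1,t_3)}$ | $\dfrac1{q(t_1-1,t_2)}\le\beta_i\le1-\dfrac1{q(t_1,t_3)}$ |
| $i\in\mathcal T_2$ | $\alpha_i=0$ | $\dfrac2{q(t_1,t_2)}\le\beta_i\le1-\dfrac1{q(t_1,t_3)}$ |
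| $i\in\mathcal T_3$ | $\dfrac1{q(t_1,t_2)}\le\alpha_i\le1-\dfrac2{q(t_1,t_3)}$ | $\beta_i=1$ |

*Proof.* The reflection $(\alpha,\beta)\mapsto(1-\beta,1-\alpha)$ preserves (M). It exchanges $\mathcal T_2$ with $\mathcal T_3$, $\mathcal B$ with $\mathcal N$, and the lower bounds of the table with the upper bounds. So it suffices to treat the lower bounds.

*Necessity in item 1.* By (M) there is at least one midpoint. Let $m$ be the smallest. Again by (M), every positive endpoint is at least $m$.

An *ascent* from a midpoint $w_0$ is constructed as follows. Given $w_j<1$, choose a proper pair with $m_i=w_j$ and put $w_{j+1}=\beta_i$. By (M) this can be continued until $1$ is reached. The $w_j$ increase strictly, so no block is used twice. The last block lies in $\mathcal R\cup\mathcal T_3$, and all earlier blocks lie in $\mathcal T_1\cup\mathcal T_2$.

Take an ascent from $w_0=m$. Its first block has $\alpha_i<m$, and hence $\alpha_i=0$. This block lies in $\mathcal R\cup\mathcal T_2$. Thus $\mathcal R\cup\mathcal T_2$ and $\mathcal R\cup\mathcal T_3$ are both nonempty.

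*Item 2.* For this ascent put $d_j=w_j/m-1$, so that $d_0=0$. Since $w_{j+1}=2w_j-\alpha_i$,

$$
d_{j+1}=2d_j+1\ \text{ if }i\in\mathcal R\cup\mathcal T_2,\qquad d_{j+1}\le2d_j\ \text{ if }i\in\mathcal T_1\cup\mathcal T_3.
$$

Before the last step, $d_j$ is therefore bounded by a binary number with at most $t_2$ ones and at most $t_1$ zeros. The largest such number is $2^{t_1}(2^{t_2}-1)$. The last step gives $1/m-1\le2^{t_1+1}(2^{t_2}-1)+\rho$, that is,

$$m\ge1/q(t_1,t_2).\tag{3.6}$$

This proves the last assertion of item 2 and both lower bounds for $\alpha_i$. For $i\in\mathcal T_2$ we have $\beta_i=2m_i\ge2m$.

It remains to bound $\beta_i$ for $i\in\mathcal T_1$. This number is a midpoint, and an ascent from it does not use block $i$. There are three cases.

- If $t_2=0$, then $q(t_1-1,0)=q(t_1,0)$, and (3.6) suffices.
- If $\beta_i=m$, the proof of (3.6) applies with $t_1-1$ in place of $t_1$.
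- If $t_2\ge1$ and $\beta_i>m$, then $m<\frac12$, so $m$ is the midpoint of a block in $\mathcal T_2$. An ascent from $\beta_i$ misses this block too. It has at most $t_1+t_2-1$ steps, and each step at most doubles $w_j$. Hence $1/\beta_i\le2^{t_1+t_2-1}\le q(t_1-1,t_2)$.

*Item 3 and sufficiency in item 1.* Suppose that $\rho+t_2\ge1$ and $\rho+t_3\ge1$, and let $Q=q(t_1,t_2)$. Take the prescribed numbers of pairs $(0,0)$, $(1,1)$ and $(0,1)$, together with

$$
\begin{aligned}
\mathcal T_2:&\quad\left(0,\ \frac{2^j}{Q}\right),&&j=1,\dots,t_2,\\
\mathcal T_1:&\quad\left(\frac1Q,\ \frac{2^j(2^{t_2}-1)+1}{Q}\right),&&j=1,\dots,t_1,\\
\mathcal T_3:&\quad\left(\frac1Q,\ 1\right),&&t_3\text{ times}.
\end{aligned}\tag{3.7}
$$

If $t_2=0$, then $\rho=1$ and $Q=2$. The only possible endpoint in $(0,1)$ is $\frac12$, which is the midpoint of $(0,1)$.

If $t_2\ge1$, read the pairs in the first two lines of (3.7) in order. All of them are proper. The first has midpoint $1/Q$, and the upper endpoint of each is the midpoint of the next. The last upper endpoint is $(Q+1-\rho)/(2Q)$. It is the midpoint of $(0,1)$ if $\rho=1$, and of $(1/Q,1)$ if $\rho=0$.

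In both cases (M) holds and $1/Q$ is a midpoint. Theorem 3.3 gives a problem of the required type. It attains all lower bounds of the table, except possibly the one for $\beta_i$ on $\mathcal T_1$. To attain that bound, form (3.7) with $t_1-1$ in place of $t_1$, so that $Q=q(t_1-1,t_2)$, and add the pair $(1/Q,1/Q)$. $\square$

**COROLLARY 3.5.** *For every type that occurs and has $\mathcal T\ne\emptyset$, the minimum of $\gamma$ over the problems of that type is the number $\gamma^*$ in (1.1). For $k\ge2$, the minimum of $\gamma$ over all problems with $k$ cones and $\mathcal T\neq\emptyset$ is $1/(2^k-1)$.*

*Proof.* By Theorem 3.4, the minimum of $\gamma_P$ is $1/q(t_1,t_2)$ unless $\mathcal T=\mathcal T_2$. In that case $\rho=1$, and the minimum is $2/q(0,t_2)=2^{-t_2}$. The same statements hold for $\gamma_D$ with the indices $2$ and $3$ exchanged. Taking the smaller of the two minima gives (1.1).

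Let $t=\max\{t_2,t_3\}$. In the first case of (1.1) we have $\rho=1$, so $1/\gamma^*\le2^{k-1}$. In the second case,

$$1/\gamma^*=2^{t_1+t+1}-2^{t_1+1}+1+\rho,$$

and $t_1+t\le k-1$ by item 1 of Theorem 3.4. The right side is at most $2^k-1$ if $\rho=0$ or $t_1\ge1$. If $\rho=1$ and $t_1=0$, then $t_2,t_3\ge1$, so $t\le k-2$ and the right side is at most $2^{k-1}$. The value $2^k-1$ is attained for $\rho=t_1=0$, $t_2=k-1$ and $t_3=1$. $\square$

For example, when $k=2$ the extremal problem is

$$\min\{t\mid u^2\le v,\ \ v^2\le ut,\ \ u,t\ge0\}.$$

It has one block in $\mathcal T_2$ and one in $\mathcal T_3$, and $u\asymp\mu^{1/3}$ on its central path.

The ascents also limit how slowly the primal and dual variables can converge at the same time.

**COROLLARY 3.6.** *If $\mathcal T\ne\emptyset$, then $\gamma_P\gamma_D\ge2^{-|\mathcal T|-2}$. For every value of $|\mathcal T|\geq 1$ there is a problem with $\gamma_P\gamma_D=1/(2^{|\mathcal T|+2}-4)$.*

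*Proof.* Let $l_-$ and $l_+$ be the numbers of proper pairs with midpoint below and above $\frac12$. All these blocks lie in $\mathcal T$, so $l_-+l_+\le|\mathcal T|$. An ascent from the smallest midpoint $m$ reaches $[\frac12,1]$ within $l_-$ steps. Hence $\gamma_P\ge m\ge2^{-l_--1}$. By reflection, $\gamma_D\ge2^{-l_+-1}$.

For the example take (3.7) with $\rho=t_1=1$ and $t_3=0$. Then $\gamma_P=1/(2^{|\mathcal T|+1}-2)$ and $\gamma_D=\frac12$. $\square$

## 4. The distance to the optimal set for approximate centers

In [19] the exponent is passed from an error bound to the distance from $\mathcal F^*$, and from there to the blocks. In this section we show that the second step loses nothing, while the first can lose a factor of two.

**LEMMA 4.1.** *On every bounded set of primal feasible points there is a constant $C$ such that*

$$\|x-\Pi_0x\|\le\operatorname{dist}(x,\mathcal P^*)\le C\|x-\Pi_0x\|.$$

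*Proof.* By (3.2) we have $\mathcal P^*\subset V_0$, which gives the first inequality. Conversely, every feasible point of $V_0$ is orthogonal to $s^*$ and hence optimal.

The cone $\mathcal K_0=\mathcal K\cap V_0$ is the product of the full cones for $i\in\mathcal B$ and of rays for $i\in\mathcal R\cup\mathcal T_2$. It contains $\Pi_0\mathcal K$. It also contains a ball of $V_0$ with center $x^*$ and some radius $r>0$.

Let $\delta=\|x-\Pi_0x\|$. The vector $b-A\Pi_0x$ lies in $AV_0$ and has norm $O(\delta)$. So there is $x'\in V_0$ with $Ax'=b$ and $\|x'-\Pi_0x\|\le C_1\delta$, where $C_1$ does not depend on $x$. For $t=C_1\delta/r$,

$$x'+tx^*=\Pi_0x+(tx^*+x'-\Pi_0x)\in\mathcal K_0.$$

Thus $(x'+tx^*)/(1+t)$ is optimal, and its distance from $x$ is $O(\delta)$. $\square$

**THEOREM 4.2.** *Suppose that $\mathcal T\ne\emptyset$. Every primal feasible $x$ with $\varepsilon=c^Tx-f^*\le1$ satisfies*

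$$\operatorname{dist}(x,\mathcal P^*)\le C\varepsilon^{1/q(t_1,t_2)}.$$

*For every such type that occurs, the exponent is best possible. The same holds for $(D)$ with $q(t_1,t_3)$.*

*Proof.* By Lemma 2.1 these points form a bounded set, so we may assume that $\varepsilon$ is small and positive. The same lemma gives $0\preceq x\preceq2(k+1)x(\varepsilon)$. Using Lemma 3.2 and $\|x^i_\perp\|^2\le x^i_+x^i_-$, we get $\|\Pi_wx\|=O(\varepsilon^w)$. All positive weights are at least $1/q(t_1,t_2)$ by Theorem 3.4. Now apply Lemma 4.1.

For sharpness take problem (3.4) with profile (3.7). The point $p_w=\varepsilon^w$ is feasible with objective value $\varepsilon$. Since $1/Q$ is a midpoint, its distance from the unique optimal solution is at least $2\varepsilon^{1/Q}$. $\square$

Near the central path there is a two-sided estimate for each individual problem. Define

$$
\begin{aligned}
r_P(z)&=\max\big(\{\lambda_+(x^i)\mid i\in\mathcal T_1\cup\mathcal T_3\}\cup\{\lambda_-(x^i)\mid i\in\mathcal T_2\}\big),\\
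r_D(z)&=\max\big(\{\lambda_+(s^i)\mid i\in\mathcal T_1\cup\mathcal T_2\}\cup\{\lambda_-(s^i)\mid i\in\mathcal T_3\}\big).
\end{aligned}
$$

These quantities can be computed from $z$ once the partition is known. By (3.1), $r_P\asymp\mu^{\gamma_P}$ and $r_D\asymp\mu^{\gamma_D}$ on $\mathcal W(\omega)$. For small $\mu$ they are the largest vanishing eigenvalues of $x$ and $s$.

**THEOREM 4.3.** *Suppose that $\mathcal T\ne\emptyset$. For all $z\in\mathcal W(\omega)$ with $\mu(z)$ sufficiently small,*

$$C^{-1}r_P(z)\le\operatorname{dist}(x,\mathcal P^*)\le C\min\Big\{\sqrt{r_P(z)},\ (1+\eta_c(z))\,r_P(z)\Big\}.$$

*The same holds for $\operatorname{dist}(s,\mathcal D^*)$ with $r_D$.*

*Proof.* Write $g=\gamma_P$ and $\eta=\eta_c(z)$. By Lemma 4.1 it suffices to estimate $\|x-\Pi_0x\|$. Since $g$ is an endpoint, $\|\Pi_gx\|\asymp\mu^g$, which gives the lower bound. Every positive weight is at least $g/2$, so (3.3) gives the upper bound $C\sqrt{r_P}$.

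For the other upper bound, let $E$ be the sum of the $V_w$ with $0<w<g$, and let $\Pi_E$ be the orthogonal projection onto it. By (3.3) it remains to prove

$$\|\Pi_Ex\|\le C(1+\eta)\mu^g.\tag{4.1}$$

No endpoint lies in $(0,g)$. Hence $E$ consists of the $\perp$-coordinates of the proper pairs with $m_i<g$, and these pairs have $\alpha_i=0$ and $\beta_i\ge g$. Put

$$U=V_0\oplus E,\qquad M=\Pi_E(U\cap\ker A).$$

We use primal feasibility, dual feasibility and centrality in turn.

The vector $x-x^*$ lies in $\ker A$, and by (3.3) its distance from $U$ is $O(\mu^g)$. Since both subspaces are fixed, its distance from $U\cap\ker A$ is also $O(\mu^g)$. Therefore

$$\Pi_Ex\in f+M\quad\text{for some }f\in E\text{ with }\|f\|=O(\mu^g).\tag{4.2}$$

Every $d\in M$ equals $\Pi_E\tilde d$ for some $\tilde d\in U\cap\ker A$ with $\|\tilde d\|\le C\|d\|$. We have $s-s^*\perp\ker A$, and $s^*\in V_1$ is orthogonal to $U$. So $\tilde d^Ts=0$, and (3.3) gives

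$$|d^T\Pi_Es|=|\tilde d^T\Pi_0s|\le C\mu\|d\|\qquad\text{for all }d\in M.\tag{4.3}$$

Let $D$ be the operator on $E$ that multiplies the coordinates of block $i$ by $s_1^i/x_1^i$. It is diagonal in a fixed orthonormal basis of $E$. For these blocks $x_1^i\asymp1$ and $s_1^i\asymp\mu^{1-\beta_i}$ with $\beta_i\ge g$. Thus all diagonal entries of $D$ are at least $\mu^{1-g}/C$.

The definition of $\eta_c$ gives $\|x_1^is^i_\perp+s_1^ix^i_\perp\|\le\eta k\mu$, and so $\|\Pi_Es+D\Pi_Ex\|\le C\eta\mu$. Together with (4.3) this yields

$$|d^TD\Pi_Ex|\le C(1+\eta)\mu\|d\|\qquad\text{for all }d\in M.\tag{4.4}$$

By Theorem 2.2 there is $f'\in M$ with $D(f-f')\perp M$ and $\|f'\|\le\chi\|f\|$, where $\chi$ does not depend on $z$. By (4.2), the vector $d=\Pi_Ex-(f-f')$ lies in $M$. Then (4.4) gives

$$C^{-1}\mu^{1-g}\|d\|^2\le d^TDd=d^TD\Pi_Ex\le C(1+\eta)\mu\|d\|.$$

Hence $\|d\|=O((1+\eta)\mu^g)$. Since $\|f-f'\|=O(\mu^g)$, we obtain (4.1). $\square$

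**COROLLARY 4.4.** *Suppose that $\mathcal T\ne\emptyset$. Uniformly on $\mathcal V(\tau,\theta)$, and in particular on the central path,*

$$\operatorname{dist}(z,\mathcal F^*)\asymp\max\{r_P(z),r_D(z)\}\asymp\mu^\gamma.$$

*Hence, for each such problem, the best exponents in Theorems 3.7, 3.8 and 4.1 of [19] coincide. Their exact worst case for a given type is (1.1).*

*Proof.* Apply Lemma 2.1 and Theorem 4.3 with $\eta_c\le\theta$. By Assumption 1, $y$ is an affine function of $s$. $\square$

The factor $1+\eta_c$ in Theorem 4.3 cannot be improved.

**EXAMPLE 4.5.** Take problem (3.4) with the profile $(0,1),(0,\frac12)$:

$$\min\{p_1\mid p_{1/2}^2\le p_1,\ \ p_{1/4}^2\le p_{1/2}\}.$$

Here $\gamma=\gamma_P=\frac12$. The variable $p_{1/4}$ occurs only in the third coordinate of the second block. So the corresponding coordinate of every dual feasible $s$ is zero, and $p_{1/4}=0$ on the central path. Also $p_{1/2}\asymp\sqrt\mu$ there.

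Fix $0<\omega<1$. Change $z(\mu)$ only by setting

$$p_{1/4}=\xi\sqrt\mu,\qquad1\le\xi\le(1-\omega)\sqrt{p_{1/2}/\mu}.$$

The upper limit for $\xi$ is $\asymp\mu^{-1/4}$. The new point $z$ has $\mu(z)=\mu$ and satisfies $x\succeq\omega x(\mu)=\omega\mu s^{-1}$, so $z\in\mathcal W(\omega)$. Since the first coordinate of the second dual block is $\asymp\sqrt\mu$,

$$\eta_c(z)\asymp\xi,\qquad r_P(z)\asymp\sqrt\mu,\qquad\operatorname{dist}(x,\mathcal P^*)\asymp\xi\sqrt\mu.$$

Thus the upper bound of Theorem 4.3 is attained over the whole range of $\xi$. The distance has order $\mu^{1/2}$ throughout $\mathcal V(\tau,\theta)$, but it reaches order $\mu^{1/4}$ in every $\mathcal W(\omega)$ with $\omega<1$. In particular, no error bound that holds for all feasible points in terms of the duality gap can give the true order for this problem.

## 5. Conclusions

For primal and dual strictly feasible SOCO problems, we have determined which types of optimal partition occur. For each type with $\mathcal T\ne\emptyset$ we have found the extreme orders of the eigenvalues, the best exponent in the error bound for feasible points, and the worst convergence order (1.1). In the neighborhood of [19], the distance to the optimal set has the same order as the largest vanishing eigenvalue. Example 4.5 shows that the measure $\eta_c$ is essential for this.

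The results concern exponents. The constants depend on the problem, and we have not bounded them in terms of the input size, so no iteration bound for identifying the partition is claimed. We have also measured the distance to the optimal set, not to the limit of the central path. When the optimal solution is not unique, the exact order of the latter distance for a given type is not determined here.
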